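# Uniform Asymptotic Equipartition for Channels on von Neumann Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Asymptotic Equipartition Property (AEP) for a channel and a replacer channel can be formulated in two ways. One can smooth the output separately for each input, or smooth the channel itself in diamond norm. In finite dimensions the two rates agree. Fawzi, Gao and Rahaman extended the first formulation to σ-finite von Neumann algebras. We show that the second is governed there by a different quantity.

When a corresponding Rényi divergence is finite, the rate is the channel relative entropy with a reference system that merely commutes with the input. This holds although the diamond norm involves only tensor product references. For channels with finite-dimensional output, we also determine the entanglement-assisted simulation cost. It equals the entanglement-assisted capacity for all such channels if and only if the input algebra is injective. Every non-injective algebra carries measurements with arbitrarily small capacity and arbitrarily large cost. The main technical step is a strong converse that needs accuracy only on product inputs.

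## 1. Introduction

The AEP identifies the relative entropy as the price of approximately dominating one i.i.d. distribution by another. Let $W$ be a stochastic matrix on finite alphabets and $Q$ a distribution of full support. The least $\lambda$ such that every row of $W^{\otimes n}$ is $\varepsilon$-close to a distribution bounded by $\lambda Q^{\otimes n}$ satisfies
$$\log\lambda=n\max_x D(W(\cdot|x)\|Q)+O(\sqrt n).$$
The modified rows automatically form a stochastic matrix. For a quantum channel, the modified outputs need not come from one channel. There are therefore two smooth max relative entropies:
$$D_{\max}^{\varepsilon,\rm ref}(\Phi\|\Psi)=\sup_{\mathcal R,\rho}D_{\max}^{\varepsilon}\big(\mathrm{id}_{\mathcal R}\otimes\Phi(\rho)\,\|\,\mathrm{id}_{\mathcal R}\otimes\Psi(\rho)\big),$$
$$D_{\max}^{\varepsilon,\diamond}(\Phi\|\Psi)=\log\inf\big\{\lambda:\ \Theta\le_{cp}\lambda\Psi\ \text{ for some channel }\Theta\text{ with }\tfrac12\|\Theta-\Phi\|_\diamond\le\varepsilon\big\}.$$
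We call the second smoothing *uniform*. It is the one relevant to channel simulation, where a single protocol must handle every input.

In finite dimensions, the uniform AEP for the max-information of a channel [13] is closely tied to the quantum reverse Shannon theorem [2, 6]. That theorem says that, with free entanglement, the cost of simulating a channel equals its capacity. A uniform AEP for the entropy of a channel appears in [17]. Gour recently showed that the uniform AEP fails for general pairs of channels, because of the trace-preservation constraint [16]. It holds once this constraint is relaxed [15, 28, 30], and the relaxation is harmless for a replacer $\Psi_\sigma(\rho)=\rho(1)\sigma$ [16]. For replacers, both smoothings therefore have the rate $D^{\rm ref}(\Phi\|\Psi_\sigma)$, the Stein exponent found in [9].

Fawzi, Gao and Rahaman [14] proved that
$$D_{\max}^{\varepsilon,\rm ref}(\Phi^{\otimes n}\|\Psi_\sigma^{\otimes n})=nD^{\rm ref}(\Phi\|\Psi_\sigma)+O(\sqrt n)\tag{1.1}$$
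on general von Neumann algebras, provided $D_\alpha^{\rm ref}(\Phi\|\Psi_\sigma)<\infty$ for some $\alpha>1$. We ask whether the smoothing in (1.1) can be made uniform and, if not, what the uniform rate is.

### 1.1. Our results

As in [14], the input algebra $\mathcal M$ and the output algebra $\mathcal N$ are σ-finite. In $D^{\rm ref}$, the reference system $\mathcal R$ is in tensor position with $\mathcal M$. We write $D^{\rm com}$ for the quantity obtained when $\mathcal R$ is only required to commute with $\mathcal M$. Precise definitions are in Section 2. Such references were used in [21] for the Belavkin–Staszewski divergence.

**Theorem 1.1 (Uniform $D_{\max}$ AEP).** *Let $\Phi:\mathcal M_*\to\mathcal N_*$ be a channel, $\sigma$ a normal state on $\mathcal N$, and $\varepsilon\in(0,1)$. Then*
$$\liminf_{n\to\infty}\frac1nD_{\max}^{\varepsilon,\diamond}(\Phi^{\otimes n}\|\Psi_\sigma^{\otimes n})\ge D^{\rm com}(\Phi\|\Psi_\sigma).\tag{1.2}$$
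*If $D^{\rm com}_\alpha(\Phi\|\Psi_\sigma)\le c<\infty$ for some $\alpha>1$, then for all $n\geq1$,*
$$D_{\max}^{\varepsilon,\diamond}(\Phi^{\otimes n}\|\Psi_\sigma^{\otimes n})\le nD^{\rm com}(\Phi\|\Psi_\sigma)+C\sqrt n,\tag{1.3}$$
*where $C$ depends only on $\alpha$, $c$ and $\varepsilon$.*

The usual proof of (1.2) applies the smoothed channel to a purification. This is not enough here, since channels that are close in diamond norm can have distant outputs on a commuting reference. We instead measure the reference site by site, and show that the averaged statistics still recover the full relative entropy.

Our second result is operational. Let $\mathsf S_\varepsilon(\Phi)$ be the number of classical bits needed to simulate $\Phi$ with diamond error $\varepsilon$. Let $\mathsf C_\varepsilon(\Phi)$ be the number of bits that $\Phi$ can transmit with error $\varepsilon$. Both tasks allow unlimited finite-dimensional entanglement. Write $I^{\rm ref}$ and $I^{\rm com}$ for the mutual information of a channel with the two kinds of reference.

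**Theorem 1.2 (Reverse Shannon theorem).** *Let $\Phi:\mathcal M_*\to\mathcal N_*$ be a channel with $\mathcal N$ finite-dimensional. For every $\varepsilon\in(0,1)$,*
$$\lim_{n\to\infty}\frac1n\mathsf S_\varepsilon(\Phi^{\otimes n})=I^{\rm com}(\Phi),\qquad \lim_{n\to\infty}\frac1n\mathsf C_\varepsilon(\Phi^{\otimes n})=I^{\rm ref}(\Phi).$$
*The first limit is unchanged if the simulation need only be accurate on product inputs, with no reference system.*

We call these limits the *cost* and the *capacity*. The capacity formula is a routine consequence of [3] and [14], and is included for comparison.

**Theorem 1.3 (Injectivity).** *The following are equivalent.*

1. *$\mathcal M$ is injective.*
2. *For all channels $\Phi$ with input $\mathcal M$ and states $\sigma$ such that $D_\alpha^{\rm ref}(\Phi\|\Psi_\sigma)<\infty$ for some $\alpha>1$, and all $\varepsilon\in(0,1)$, we have $\frac1nD_{\max}^{\varepsilon,\diamond}(\Phi^{\otimes n}\|\Psi_\sigma^{\otimes n})\to D^{\rm ref}(\Phi\|\Psi_\sigma)$.*
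3. *Cost equals capacity for every channel with input $\mathcal M$ and finite-dimensional output.*

*If $\mathcal M$ is not injective and $\eta>0$, then some measurement on $\mathcal M$ with finitely many outcomes has capacity at most $\eta$ and cost at least $1/\eta$. There are also a measurement $\Phi$ with countably many outcomes and a state $\sigma$ such that $D_2^{\rm ref}(\Phi\|\Psi_\sigma)\le\eta$ and the uniform rate is infinite for every $\varepsilon\in(0,1)$.*

The measurements are built from the criterion for injectivity of Connes [8] and Haagerup [18]. Their model is Haagerup's separation of the completely bounded and decomposable norms. In finite dimensions, a gap between cost and capacity was found in [27] by strengthening the error criterion. The gap here occurs for the standard criterion and survives weakening it.

For one family we compute both quantities exactly. Let $\Gamma$ be the free product of countably many copies of $\mathbb Z_2$, and let $u_1,u_2,\dots$ be the generating symmetries of its von Neumann algebra $L(\Gamma)$. Let $\Phi_k$ choose $i\in\{1,\dots,k\}$ uniformly, measure $u_i$, and output $i$ and the sign.

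**Theorem 1.4 (Free measurements).**

1. *For $k\ge2$, the cost of $\Phi_k$ is $1$ and its capacity is the binary entropy $H_b(1/k)$.*
2. *For every sequence $r_n=o(n)$ there are a measurement $\Phi$ on $L(\Gamma)$ with countably many outcomes and a state $\sigma$ such that $\Phi\le_{cp}2\Psi_\sigma$, $D^{\rm com}(\Phi\|\Psi_\sigma)=1$, and, for each $\varepsilon\in(0,1)$ and all large $n$,*
$$D_{\max}^{\varepsilon,\diamond}(\Phi^{\otimes n}\|\Psi_\sigma^{\otimes n})\le n-r_n.$$

Thus (1.2) admits no general speed of convergence, in contrast with (1.1).

## 2. Preliminaries on reference systems

Logarithms are in base $2$. We write $\mathcal S(\mathcal M)$ for the normal states, $\otimes$ for the von Neumann tensor product, and $\odot$ for the algebraic one. A channel $\Phi:\mathcal M_*\to\mathcal N_*$ is given by a normal unital completely positive (UCP) map $\Phi^*:\mathcal N\to\mathcal M$. It is a measurement if $\mathcal N=\ell_\infty(\mathcal X)$. We set $\|\Theta\|_\diamond=\|\Theta^*\|_{cb}$.

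We use the minimax theorem [12] in the following form. For a convex family $\mathcal F$ of continuous convex functions on a compact convex set, $\min_x\sup_{f\in\mathcal F}f(x)=\sup_{f\in\mathcal F}\min_xf(x)$.

### 2.1. Relative entropies

Let $h_\omega$ be the density of $\omega$ in Haagerup's $L_1$-space. Elementary tensors of $L_p$-elements lie in the $L_p$-space of the tensor product and multiply factorwise. Moreover $h_{\omega\otimes\tau}^t=h_\omega^t\otimes h_\tau^t$ for $t>0$ [24].

We write $D$ for Araki's relative entropy. For $1<\alpha<\infty$, put $\alpha'=\alpha/(\alpha-1)$ and $s=1/(2\alpha')$. The sandwiched Rényi relative entropy [23] is
$$D_\alpha(\omega\|\tau)=\alpha'\log\|x\|_\alpha\quad\text{if }h_\omega=h_\tau^s\,x\,h_\tau^s,\ \ x\in L_\alpha^+,\ \ \operatorname{supp}x\le\operatorname{supp}\tau.$$
It is $+\infty$ if no such $x$ exists. We have $D\le D_\alpha$. Both satisfy data processing and are jointly weakly lower semicontinuous [20]. We need four further facts about normal states.

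**(F1)** For $\alpha\in(1,2]$ and $\delta\in(0,1)$ [14, Lemma 4.5],
$$D_{\max}^\delta(\omega\|\tau)\le D_\alpha(\omega\|\tau)+\frac1{\alpha-1}\log\frac2{\delta^2}-\frac12\log(1-\delta^2).$$
The left side is the infimum of $\log\lambda$ over substates $\omega'\le\lambda\tau$ within purified distance $\delta$ of $\omega$. Such substates satisfy $\|\omega-\omega'\|\le2\delta$.

**(F2)** If $D_\alpha(\omega\|\tau)\le c$, then $D_{1+\delta}(\omega\|\tau)\le D(\omega\|\tau)+L\delta$ for $0<\delta\le1/(2\alpha')$, with $L$ depending only on $\alpha$ and $c$. This is [14, Lemma 4.6], based on [4], combined with the comparison of the Petz and sandwiched divergences in [23].

**(F3)** If $0<r<D(\omega\|\tau)\le\infty$, there are tests $0\le T_m\le1$ with $\omega^{\otimes m}(T_m)\to1$ and $\tau^{\otimes m}(T_m)\le2^{-mr}$. To see this, apply Ogata's inequality [25]
$$\min_{0\le T\le1}\{\varphi(1-T)+\psi(T)\}\le\operatorname{tr}(h_\varphi^{1-t}h_\psi^t)$$
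to $\omega^{\otimes m}$ and $2^{mr}\tau^{\otimes m}$. Then use $-\frac1t\log\operatorname{tr}(h_\omega^{1-t}h_\tau^t)\to D(\omega\|\tau)$ as $t\downarrow0$ [20].

**(F4)** For $\omega\in\mathcal S(\mathcal R\otimes\mathcal N)$, let $I(\omega)=D(\omega\|\omega_{\mathcal R}\otimes\omega_{\mathcal N})$. Then [26, Chapter 5]
$$D(\omega\|\omega_{\mathcal R}\otimes\sigma)=I(\omega)+D(\omega_{\mathcal N}\|\sigma).$$

### 2.2. Tensor and commuting references

Let $\mathfrak A$ be a weak\*-dense unital \*-subalgebra of a von Neumann algebra. We recall two extension principles.

**(E1)** A positive functional on $\mathfrak A$ dominated by a normal one extends normally, with the same bound. This follows from the commutant Radon–Nikodym theorem.

**(E2)** Let $\pi$ represent $\mathfrak A$ by bounded operators, and let $\xi$ be cyclic for the algebra generated by $\pi(\mathfrak A)$ and $\pi(\mathfrak A)'$. If the vector state of $\xi$ extends normally, so does $\pi$. Indeed, $\pi$ is quasi-equivalent to the GNS representation of that state.

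A **commuting input** is a state $\rho(r\otimes x)=\langle\xi,rx\,\xi\rangle$ on $\mathcal R\odot\mathcal M$, where a von Neumann algebra $\mathcal R$ and $\mathcal M$ act through commuting normal representations. These are the binormal states of [11]. By (E2), they are exactly the states with normal marginals. Tensor powers are formed by tensoring the representations. A **tensor input** is one that extends normally to $\mathcal R\otimes\mathcal M$.

For completely positive $\Theta$, we write $\Theta(\rho)=\rho\circ(\mathrm{id}\odot\Theta^*)$. This is a positive functional on $\mathcal R\odot\mathcal N$, and $\Psi_\sigma(\rho)=\rho_{\mathcal R}\otimes\sigma$. For $\mathbb D=D$ or $D_\alpha$, define
$$\mathbb D^{\rm com}(\Phi\|\Psi_\sigma)=\sup_\rho\mathbb D(\Phi(\rho)\|\rho_{\mathcal R}\otimes\sigma),\qquad I^{\rm com}(\Phi)=\sup_\rho I(\Phi(\rho)).$$
The suprema run over all commuting inputs. A term is $+\infty$ if $\Phi(\rho)$ has no normal extension to $\mathcal R\otimes\mathcal N$.

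Restricting to tensor inputs gives $\mathbb D^{\rm ref}$ and $I^{\rm ref}$. For these it suffices to take $\mathcal R$ to be a matrix algebra. Indeed, embed $\mathcal R$ in some $B(\mathcal H)$, extend the state normally, and compress by finite-rank projections. The claim follows from data processing and lower semicontinuity.

### 2.3. Injectivity and Haagerup reduction

An injective algebra is semidiscrete: its identity map is a point-weak\* limit of finite-rank normal UCP maps. Type I algebras are injective. Injectivity passes to direct sums, matrix amplifications, ranges of conditional expectations, and weak\* closures of increasing unions [8, 11, 29].

We use two results of Haagerup [18, Section 2], in which all tensor norms are minimal. First, a finite non-injective algebra has a nonzero central summand containing unitaries $v_1,\dots,v_k$ with
$$\Big\|\frac1k\sum_jv_j\otimes\bar v_j\Big\|<1.\tag{2.1}$$
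Second, for arbitrary operators,
$$\Big\|\sum_ja_j\otimes b_j\Big\|^2\le\Big\|\sum_ja_j\otimes\bar a_j\Big\|\,\Big\|\sum_jb_j\otimes\bar b_j\Big\|.\tag{2.2}$$

Let $\phi$ be a faithful normal state on $\mathcal M$, and let the discrete group $G=\bigcup_n2^{-n}\mathbb Z$ act by its modular automorphisms $\vartheta_g$. The crossed product $\hat{\mathcal M}\subset\mathcal M\otimes B(\ell_2G)$ is generated by
$$\pi(x)=\sum_g\vartheta_{-g}(x)\otimes e_{g,g},\qquad\lambda(g)=\sum_{g'}1\otimes e_{g+g',g'}.$$
It has a faithful normal conditional expectation onto $\mathcal M$, which extends $\phi$ to a state $\hat\phi$. By [19, Theorem 2.1], $\hat{\mathcal M}$ is the weak\* closure of an increasing union of finite algebras, each the range of a normal conditional expectation.

## 3. Divergence chain rule for commuting references

In this section $\bullet$ stands for either $\rm com$ or $\rm ref$, and inputs are of the corresponding kind.

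**Theorem 3.1.** *For $\alpha>1$, every input $\rho$ and every $\varphi\in\mathcal S(\mathcal R)$,*
$$D_\alpha(\Phi(\rho)\|\varphi\otimes\sigma)\le D_\alpha(\rho_{\mathcal R}\|\varphi)+D_\alpha^\bullet(\Phi\|\Psi_\sigma).$$

The proof tilts the input by acting on the reference, as in the finite-dimensional chain rule of [10].

*Proof.* Assume the right side is finite. Write $h_{\rho_{\mathcal R}}=h_\varphi^sxh_\varphi^s$, and put $c=\|x\|_\alpha$ and $e=\operatorname{supp}x$.

The vector $\zeta=h_\varphi^sx^{1/2}\in L_2(\mathcal R)$ implements $\rho_{\mathcal R}$ and has right support $e$. Hence $\overline{\mathcal R\zeta}=L_2(\mathcal R)e$. Let $(\mathcal H,\xi)$ be the GNS representation of $\rho$. Then $r\zeta\mapsto r\xi$ extends to an isometry $U:L_2(\mathcal R)e\to\mathcal H$ intertwining the actions of $\mathcal R$.

For $m\in\mathcal M$, the operator $U^*mU$ commutes with the left action of $\mathcal R$. It is therefore right multiplication by some $\hat m\in e\mathcal Re$. Thus
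$$\langle Uv,rm\,Uv\rangle=\operatorname{tr}(r\,v\hat mv^*),\qquad v\in L_2(\mathcal R)e.\tag{3.1}$$

Define $\chi\in\mathcal S(\mathcal R)$ by $h_\chi=(x/c)^\alpha$, and let $\rho'$ be the vector state of $Uh_\chi^{1/2}$. It is an input of the same kind as $\rho$, with marginal $\chi$. Consequently
$$h_{\Phi(\rho')}=(h_\chi^s\otimes h_\sigma^s)X(h_\chi^s\otimes h_\sigma^s),\qquad\alpha'\log\|X\|_\alpha\le D_\alpha^\bullet(\Phi\|\Psi_\sigma),$$
for some $X\ge0$ supported under $e\otimes\operatorname{supp}\sigma$.

Fix $y\in\mathcal N$ and let $m=\Phi^*(y)$. We claim that for all $b\in L_{\alpha'}(\mathcal R)$,
$$c\operatorname{tr}\big(X(b\otimes h_\sigma^syh_\sigma^s)\big)=\operatorname{tr}(b\,x^{1/2}\hat mx^{1/2}).\tag{3.2}$$
For $b=h_\chi^srh_\chi^s$, both sides equal $c\,\Phi(\rho')(r\otimes y)$. This follows from (3.1) and $h_\chi^sx^{1/2}=c^{1/2}h_\chi^{1/2}$. Such $b$ are dense in $eL_{\alpha'}(\mathcal R)e$. Both sides are continuous in $b$ and unchanged under $b\mapsto ebe$, which proves the claim.

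Now take $b=h_\varphi^srh_\varphi^s$. The right side of (3.2) becomes $\operatorname{tr}(r\zeta\hat m\zeta^*)=\Phi(\rho)(r\otimes y)$. Therefore $\Phi(\rho)$ is normal, with density $h_{\varphi\otimes\sigma}^s(cX)h_{\varphi\otimes\sigma}^s$. Its divergence from $\varphi\otimes\sigma$ is $\alpha'\log c+\alpha'\log\|X\|_\alpha$. ∎

**Corollary 3.2.** *For $\alpha>1$, $D_\alpha^\bullet(\Phi^{\otimes n}\|\Psi_\sigma^{\otimes n})\le nD_\alpha^\bullet(\Phi\|\Psi_\sigma)$.*

For tensor references this is contained in [14, Theorem 4.2].

*Proof.* It suffices to treat two channels with $c_i=D_\alpha^\bullet(\Phi_i\|\Psi_{\sigma_i})<\infty$. Let $\rho$ be an input for $\mathcal M_1\otimes\mathcal M_2$. Let $\rho_1$ be the restriction of $(\Phi_1\otimes\mathrm{id})(\rho)$ to $\mathcal R\odot\mathcal N_1\odot\mathcal M_2$.

The marginal of $\rho_1$ on $\mathcal R\odot\mathcal N_1$ is normal, with divergence at most $c_1$ from $\rho_{\mathcal R}\otimes\sigma_1$. By (E2), $\rho_1$ extends to a commuting input for $\mathcal M_2$ with reference $\mathcal R\otimes\mathcal N_1$. It is a tensor input if $\rho$ is. Theorem 3.1 gives
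$$D_\alpha(\Phi_2(\rho_1)\|\rho_{\mathcal R}\otimes\sigma_1\otimes\sigma_2)\le c_1+c_2.$$
The normal state $\Phi_2(\rho_1)$ agrees with $(\Phi_1\otimes\Phi_2)(\rho)$ on elementary tensors. By separate normality, they agree on $\mathcal R\odot(\mathcal N_1\otimes\mathcal N_2)$. ∎

## 4. Uniform $D_{\max}$ AEP for channels

We prove Theorem 1.1 with a stronger form of the lower bound. Call a channel $\Theta_n$ **$\varepsilon$-accurate on product inputs** if
$$\tfrac12\|(\Theta_n-\Phi^{\otimes n})(\rho_1\otimes\dots\otimes\rho_n)\|\le\varepsilon\quad\text{for all }\rho_1,\dots,\rho_n\in\mathcal S(\mathcal M).$$

**Theorem 4.1 (Strong converse).** *Let $\varepsilon<1$. Suppose the channels $\Theta_n$ are $\varepsilon$-accurate on product inputs, and $\Theta_n\le_{cp}\lambda_n\Psi_{\sigma_n}$ with $\sigma_n\in\mathcal S(\mathcal N^{\otimes n})$.*

*i) If $\sigma_n=\sigma^{\otimes n}$, then $\liminf_n\frac1n\log\lambda_n\ge D^{\rm com}(\Phi\|\Psi_\sigma)$.*

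*ii) If $\mathcal N$ is finite-dimensional, then $\liminf_n\frac1n\log\lambda_n\ge I^{\rm com}(\Phi)$ for arbitrary $\sigma_n$.*

We first find suitable tests in the algebraic tensor product.

**Lemma 4.2.** *Let $\rho$ be a commuting input and $\omega=\Phi(\rho)$. Let $\delta>0$ and $0<r<D(\omega\|\rho_{\mathcal R}\otimes\sigma)$. For all large $m$ there is $T\in\mathcal R^{\odot m}\odot\mathcal N^{\otimes m}$, with $0\le T\le1$ in the von Neumann tensor product, such that*
$$\omega^{\otimes m}(T)\ge1-\delta,\qquad\sigma^{\otimes m}(y)\le2^{-mr},\qquad\text{where }y=(\rho_{\mathcal R}^{\otimes m}\otimes\mathrm{id})(T).$$
*If $\mathcal N$ is finite-dimensional and $\sigma=\omega_{\mathcal N}$, one can arrange $y\le2^{-mr}1$.*

*Proof.* The bidual $\mathcal Q$ of $\mathcal R\otimes_{\max}\mathcal N$ splits as $(\mathcal R\otimes\mathcal N)\oplus\mathcal Q_0$. Both $\omega$ and $\tau=\rho_{\mathcal R}\otimes\sigma$ are normal states of $\mathcal Q$. The state $\tau$ vanishes on $\mathcal Q_0$, and $\omega$ does so exactly when it extends normally to $\mathcal R\otimes\mathcal N$. Hence $D(\omega\|\tau)$ can be computed in $\mathcal Q$, even when it is infinite.

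Apply (F3) in $\mathcal Q$ at a rate $r'$ with $r<r'<D(\omega\|\tau)$. Kaplansky's density theorem gives positive contractions $T_m\in(\mathcal R\odot\mathcal N)^{\odot m}$ with
$$\omega^{\otimes m}(T_m)\to1,\qquad\tau^{\otimes m}(T_m)\le2^{1-mr'}.$$
This proves the first assertion.

For the second, let $q_m$ be the spectral projection of $(\rho_{\mathcal R}^{\otimes m}\otimes\mathrm{id})(T_m)$ for $[0,2^{-mr}]$. Markov's inequality gives $\omega_{\mathcal N}^{\otimes m}(q_m)\to1$. Take $T=(1\otimes q_m)T_m(1\otimes q_m)$ and use the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 4.1.* Fix a commuting input $\rho$ and put $\omega=\Phi(\rho)$. In case ii), set $\sigma=\omega_{\mathcal N}$. Since $\lambda_n\ge1$, we may assume $D(\omega\|\rho_{\mathcal R}\otimes\sigma)>0$. Take $\delta<1/3$, $r$, $m$ and $T$ as in Lemma 4.2, using its second assertion in case ii). Put $\beta=2^{-mr}$.

Let $l=\lfloor n/m\rfloor$. Restrict $\Theta_n(\rho^{\otimes n})$ and $\sigma_n$ to the first $l$ blocks of $m$ sites, obtaining $\nu_n$ and $\sigma_n'$. By (E1), $\nu_n$ is normal and
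$$\nu_n\le\lambda_n\,\rho_{\mathcal R}^{\otimes lm}\otimes\sigma_n'.\tag{4.1}$$

**Step 1. A local estimator for $T$.** Every finite-dimensional subspace of a von Neumann algebra lies in the span of a finite POVM. Hence
$$T=\sum_{a,b}t(a,b)\,E_a\otimes F_b$$
with real coefficients. Here $(E_a)$ is the $m$-fold product of a finite POVM in $\mathcal R$, and $(F_b)$ is a finite POVM in $\mathcal N^{\otimes m}$. Measure these on each block, and put $Z=\frac1l\sum_{i=1}^lt(a_i,b_i)$.

The law of $(a_1,\dots,a_l)$ does not depend on the channel. Conditionally on these outcomes, the input is a product of normal states of $\mathcal M$. So the laws of $Z$ under $\Theta_n$ and under $\Phi^{\otimes n}$ are $\varepsilon$-close in total variation. Under $\Phi^{\otimes n}$, $Z$ is an average of bounded i.i.d. variables of mean $\omega^{\otimes m}(T)\ge1-\delta$. Therefore
$$\liminf_n\mathbb P_{\Theta_n}(Z\ge1-2\delta)\ge1-\varepsilon.\tag{4.2}$$

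**Step 2. Comparison with a collective observable.** Let $\bar T=\frac1l\sum_iT^{(i)}$, where $T^{(i)}$ acts on block $i$. Expand $\mathbb E_{\Theta_n}Z^p$ and $\nu_n(\bar T^p)$ over $p$-tuples of blocks. Terms with distinct indices agree, and the other tuples form a fraction at most $p^2/l$. With $B=\max|t(a,b)|$, this gives
$$|\mathbb E_{\Theta_n}Z^p-\nu_n(\bar T^p)|\le p^2(B^p+1)/l.$$
By polynomial approximation, $\mathbb E_{\Theta_n}f(Z)-\nu_n(f(\bar T))\to0$ for every continuous $f$.

Choose $f$ with values in $[0,1]$, equal to $0$ on $(-\infty,1-3\delta]$ and to $1$ on $[1-2\delta,\infty)$. Then (4.2) yields
$$\liminf_n\nu_n(f(\bar T))\ge1-\varepsilon.\tag{4.3}$$

**Step 3. An exponential bound.** Since $\beta^{-T}\le1+T/\beta$,
$$f(\bar T)\le\beta^{l(1-3\delta)}\beta^{-l\bar T}\le\beta^{l(1-3\delta)}(1+T/\beta)^{\otimes l}.$$
In both cases $\sigma_n'\big((1+y/\beta)^{\otimes l}\big)\le2^l$. Thus (4.1) gives $\nu_n(f(\bar T))\le\lambda_n\beta^{l(1-3\delta)}2^l$. Comparing with (4.3),
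$$\liminf_n\frac1n\log\lambda_n\ge(1-3\delta)r-\frac1m.$$
Let $m\to\infty$ and $\delta\to0$, and take the supremum over $r$ and $\rho$. ∎

For the upper bound, put $\mathcal N$ in standard form and let the vector $\xi_\sigma$ implement $\sigma$. For positive $A\in\mathcal M\otimes\mathcal N'$, define a normal completely positive map by
$$\Theta_A^*(y)=\big(\mathrm{id}\otimes\langle\xi_\sigma,\cdot\,\xi_\sigma\rangle\big)\big(A(1\otimes y)\big),\qquad y\in\mathcal N.$$
Since $\Theta_1=\Psi_\sigma$, the bound $A\le\lambda$ implies $\Theta_A\le_{cp}\lambda\Psi_\sigma$.

**Lemma 4.3.** *Let $\alpha\in(1,2]$ and $\varepsilon\in(0,1)$, and suppose*
$$\log\lambda:=D_\alpha^{\rm com}(\Phi\|\Psi_\sigma)+\frac1{\alpha-1}\log\frac{32}{\varepsilon^2}+1<\infty.$$
*Then there is $0\le A\le\lambda$ such that $\Theta_A$ is a channel and $\frac12\|\Theta_A-\Phi\|_\diamond\le\varepsilon$.*

In finite dimensions, a minimax passage from states to channels appears in [7], and the completion of the trace by a replacer in [16].

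*Proof.* Put $\kappa=\varepsilon/2$. On the weak\*-compact convex set $\{0\le A\le\lambda\}$, consider the continuous affine functions
$$f(A)=\rho\big((\mathrm{id}_{M_k}\otimes(\Phi^*-\Theta_A^*))(Y)\big).$$
Here $k\ge1$, $\rho\in\mathcal S(M_k\otimes\mathcal M)$, and $Y\in M_k\otimes\mathcal N$ is a self-adjoint contraction. Their supremum is $\|\Phi-\Theta_A\|_\diamond$. Block diagonal sums show that they form a convex family.

Fix one such $f$. Represent $M_k\otimes\mathcal M$ in standard form, with $\xi$ implementing $\rho$. Let $\mathcal R=\mathcal M'\supset M_k$. Then $\xi$ defines a commuting input $\hat\rho$ extending $\rho$. By (F1) with $\delta=\varepsilon/4$, there is a normal $\omega'$ with
$$0\le\omega'\le\lambda\,\hat\rho_{\mathcal R}\otimes\sigma,\qquad\|\omega'-\Phi(\hat\rho)\|\le\kappa.$$
The commutant of $\mathcal R\otimes\mathcal N$ is $\mathcal M\otimes\mathcal N'$. The Radon–Nikodym theorem for the vector $\xi\otimes\xi_\sigma$ therefore gives $0\le A\le\lambda$ in $\mathcal M\otimes\mathcal N'$ with $\omega'=\Theta_A(\hat\rho)$. Hence $\min f\le\kappa$.

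By the minimax theorem, a single $A_0$ satisfies $\|\Phi-\Theta_{A_0}\|_\diamond\le\kappa$. Put $b=(1+\kappa)1-\Theta_{A_0}^*(1)$, so that $0\le b\le2\kappa$. Let
$$A=\frac{A_0+b\otimes1}{1+\kappa}.$$
Then $\Theta_A^*(1)=1$, and $A\le\lambda$ because $\lambda\ge2$. Finally,
$$(1+\kappa)(\Theta_A-\Phi)=(\Theta_{A_0}-\Phi)+\Theta_{b\otimes1}-\kappa\Phi$$
has diamond norm at most $4\kappa=2\varepsilon$. ∎

*Proof of Theorem 1.1.* Inequality (1.2) follows from Theorem 4.1 i). For (1.3), apply Lemma 4.3 to $\Phi^{\otimes n}$ at order $1+\delta$, with $\delta=1/(2\alpha'\sqrt n)$. Corollary 3.2 and (F2) give
$$\log\lambda\le nD^{\rm com}(\Phi\|\Psi_\sigma)+nL\delta+\frac1\delta\log\frac{32}{\varepsilon^2}+1\le nD^{\rm com}(\Phi\|\Psi_\sigma)+C\sqrt n.\tag{4.4}$$
∎

## 5. Comparison of the two rates

**Theorem 5.1.** *i) If $\mathcal M$ is injective, then $\mathbb D^{\rm com}(\Phi\|\Psi_\sigma)=\mathbb D^{\rm ref}(\Phi\|\Psi_\sigma)$ for $\mathbb D=D$ and for $\mathbb D=D_\alpha$, $\alpha>1$.*

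*ii) Suppose $\mathcal M$ is not injective. For every integer $d\ge2$ and every $\eta>0$, there is a measurement $\Phi$ with finitely many outcomes such that, with $\sigma$ uniform,*
$$\Phi\le_{cp}d\,\Psi_\sigma,\qquad\|\Phi-\Psi_\sigma\|_\diamond\le\eta,\qquad I^{\rm com}(\Phi)>\log d-1.\tag{5.1}$$
*Any such measurement satisfies $D_2^{\rm ref}(\Phi\|\Psi_\sigma)\le\log(1+d\eta)$.*

We construct the measurement on a finite algebra and then move it with the following lemma.

**Lemma 5.2.** *Let $J_i:\mathcal P\to\mathcal M$ and $Q_i:\mathcal M\to\mathcal P$ be normal UCP maps with $Q_iJ_i\to\mathrm{id}$ point-weak\*. If $\mathcal P$ carries a measurement with finitely many outcomes satisfying (5.1), so does $\mathcal M$. In particular, this applies when $\mathcal P$ is a central summand of $\mathcal M$.*

*Proof.* Put $\Phi_i^*=J_i\Phi^*$. The first two conditions persist because $J_i$ is UCP. For a commuting input $\rho$ of $\mathcal P$, let $\rho_i=\rho\circ(\mathrm{id}\odot Q_i)$. Then $\Phi_i(\rho_i)\to\Phi(\rho)$ weakly, and the products of the marginals converge too. Lower semicontinuity gives the third condition for some $i$.

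For $\mathcal P=z\mathcal M$, take $Q(x)=zx$ and $J(x)=x+\varphi(x)(1-z)$, with any $\varphi\in\mathcal S(\mathcal P)$. ∎

### 5.1. Finite case

**Lemma 5.3.** *For all $d\geq 2$ and $\eta>0$, every finite non-injective algebra carries a measurement with finitely many outcomes satisfying (5.1).*

*Proof.* The type $\mathrm{II}_1$ summand is non-injective and has the form $M_d\otimes\mathcal P_0$. By (2.1) and Lemma 5.2, we may assume that the algebra is $\mathcal P=M_d\otimes\mathcal P_0$, and that there are unitaries $v_1,\dots,v_k\in\mathcal P_0$ such that $S=\frac1k\sum_jv_j\otimes\bar v_j$ has norm less than $1$. Passing to all products of a fixed length replaces $S$ by a power. So we may assume $\|S\|\le\eta/d^2$.

For $\mathbf j\in\{1,\dots,k\}^{\mathbb Z_d}$ and $a\in\mathbb Z_d$, let
$$P_{\mathbf j,a}=\frac1d\sum_{b,c\in\mathbb Z_d}e^{2\pi ia(b-c)/d}\,e_{b,c}\otimes v_{j_b}v_{j_c}^*.$$
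For fixed $\mathbf j$, these are the Fourier basis projections of $M_d$ conjugated by a unitary. Define $\Phi^*(\delta_{\mathbf j,a})=k^{-d}P_{\mathbf j,a}$. Since $P_{\mathbf j,a}\le1$, we have $\Phi\le_{cp}d\Psi_\sigma$.

Let $Y=(Y_{\mathbf j,a})$ be a family of matrices of norm at most $1$. Then
$$(\mathrm{id}\otimes(\Phi^*-\Psi_\sigma^*))(Y)=\sum_{b\ne c}\mathbb E_{\mathbf j}\big[Z_{\mathbf j,b-c}\otimes e_{b,c}\otimes v_{j_b}v_{j_c}^*\big],$$
where $Z_{\mathbf j,t}=\frac1d\sum_ae^{2\pi iat/d}Y_{\mathbf j,a}$ is a contraction. For $b\ne c$,
$$\mathbb E_{\mathbf j}\big[v_{j_b}v_{j_c}^*\otimes\overline{v_{j_b}v_{j_c}^*}\big]=SS^*.$$
By (2.2), each summand has norm at most $\|S\|$. Hence $\|\Phi-\Psi_\sigma\|_\diamond\le\eta$.

Let $\tau_0$ be a normal tracial state of $\mathcal P$. Left and right multiplication on $L_2(\mathcal P,\tau_0)$ give the commuting input $\rho(r^{\rm op}\otimes x)=\tau_0(xr)$. The marginals of $\Phi(\rho)$ are $\tau_0$ and $\sigma$. Its density with respect to the trace $\tau_0\otimes\sigma$ is $d$ times the projection $\sum P_{\mathbf j,a}^{\rm op}\otimes\delta_{\mathbf j,a}$. Therefore $I(\Phi(\rho))=\log d$. ∎

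### 5.2. General von Neumann algebras

*Proof of Theorem 5.1.* i) Suppose $c=\mathbb D^{\rm ref}(\Phi\|\Psi_\sigma)<\infty$. Let $\rho$ be a commuting input, and let $T_i\to\mathrm{id}$ be finite-rank normal UCP maps on $\mathcal M$. The states $\rho_i=\rho\circ(\mathrm{id}\odot T_i)$ are finite sums of products of normal functionals, so they are tensor inputs.

With $\tau=\rho_{\mathcal R}\otimes\sigma$ and $\omega_i=\Phi(\rho_i)$, we have $D(\omega_i\|\tau)\le\mathbb D(\omega_i\|\tau)\le c$. Data processing gives
$$\omega_i(p)\log\frac1{\tau(p)}\le c+1$$
for every projection $p$. Hence $\{\omega_i\}$ is relatively weakly compact in the predual [29, Theorem III.5.4]. Any cluster point is a normal extension of $\Phi(\rho)$, and has divergence at most $c$ by lower semicontinuity.

ii) If the finite summand of $\mathcal M$ is non-injective, use Lemmas 5.2 and 5.3. Otherwise we may assume that $\mathcal M$ is properly infinite. Some finite algebra $\mathcal P$ in its Haagerup reduction is non-injective, since otherwise $\hat{\mathcal M}$ and $\mathcal M$ would be injective. Let $E:\hat{\mathcal M}\to\mathcal P$ be the normal conditional expectation.

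For finite $F\subset G$, let $J_F:\hat{\mathcal M}\to\mathcal M\otimes B(\ell_2F)$ be the compression. Define a normal UCP map in the other direction by
$$Q_F(x\otimes e_{g,g'})=|F|^{-1}\lambda(g)\pi(x)\lambda(g')^*.$$
Then
$$Q_FJ_F(\pi(x)\lambda(g))=\frac{|F\cap(F-g)|}{|F|}\,\pi(x)\lambda(g).$$
The maps $Q_FJ_F$ preserve $\hat\phi$, so they contract the norm $\hat\phi(x^*x)^{1/2}$. Along a Følner sequence they converge to the identity pointwise in this norm, and hence point-weak\*. Since $\mathcal M\otimes B(\ell_2F)\cong\mathcal M$, Lemma 5.2 applies to $J_F|_{\mathcal P}$ and $EQ_F$. Together with Lemma 5.3, this gives (5.1).

Finally, let $\rho$ be a tensor input, $\omega=\Phi(\rho)$ and $\tau=\rho_{\mathcal R}\otimes\sigma$. Since $\omega\le d\tau$, we can write $h_\omega=h_\tau^{1/2}ah_\tau^{1/2}$ with $0\le a\le d$ and $\tau(a)=1$. Then
$$2^{D_2(\omega\|\tau)}=\omega(a)\le1+d\|\omega-\tau\|\le1+d\eta.\qquad∎$$

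### 5.3. Example: free measurements

Let $\Phi_k^*(\delta_{i,\pm})=(1\pm u_i)/(2k)$, as in the introduction, and let $\sigma_k$ be uniform on the $2k$ outcomes.

**Proposition 5.4.** *For $k\ge2$,*
$$D^{\rm com}(\Phi_k\|\Psi_{\sigma_k})=I^{\rm com}(\Phi_k)=1,\qquad D^{\rm ref}(\Phi_k\|\Psi_{\sigma_k})=I^{\rm ref}(\Phi_k)=H_b(1/k).$$

*Proof.* By (F4), $I^\bullet\le D^\bullet$. We have $\Phi_k\le_{cp}2\Psi_{\sigma_k}$, while the tracial input used in Lemma 5.3 gives mutual information $1$. This proves the first assertion.

Take a tensor input with a matrix reference $\mathcal R$, and extend it to a normal state $\rho$ on $\mathcal R\otimes B(\ell_2\Gamma)$. If $X_i$ is the outcome of measuring $u_i$, then
$$D(\Phi_k(\rho)\|\rho_{\mathcal R}\otimes\sigma_k)=\frac1k\sum_{i=1}^k\big(1-H(X_i|\mathcal R)\big).$$
Let $p_i$ project onto the reduced words beginning with the $i$-th generator $g_i$. Then $\sum_ip_i\le1$ and $u_ip_iu_i=1-p_i$. So $u_i$ and $1-2p_i$ are complementary observables of a qubit. The entropic uncertainty relation [5] gives
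$$H(X_i|\mathcal R)+H_b(\rho(p_i))\ge1.$$
Since $H_b$ is concave, and increasing on $[0,1/2]$, the divergence is at most $H_b(1/k)$.

Conversely, let $0<t<1/(k-1)$. Let $q$ be the diagonal density operator with $q(w)\propto t^{|w|}$ on the subgroup generated by $g_1,\dots,g_k$. Use its canonical purification as the input. The outcomes are uniform, and the reference is left in the state $q^{1/2}(1\pm u_i)q^{1/2}$.

This state is block diagonal over the pairs $\{w,g_iw\}$. Each block has rank one, and its diagonal entries are those of $q$, in the ratio $1:t$. Its relative entropy with respect to $q$ is therefore $H_b(t/(1+t))$, which is the mutual information. Let $t\uparrow1/(k-1)$. ∎

## 6. Application: the quantum reverse Shannon theorem

Let $\mathcal N$ be finite-dimensional. The sender and receiver share a state $\psi$ on finite-dimensional algebras $\mathcal A\otimes\mathcal B$ of their choice.

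A **simulation** with $K$ messages consists of a POVM $(E_j)_{j=1}^K$ in $\mathcal M\otimes\mathcal A$ and channels $\Lambda_j:\mathcal B_*\to\mathcal N_*$. It implements
$$\Theta^*(y)=\sum_j(\mathrm{id}\otimes\psi)\big(E_j\otimes\Lambda_j^*(y)\big).\tag{6.1}$$
We let $\mathsf S_\varepsilon(\Phi)$ be the least $\log K$ for which $\frac12\|\Theta-\Phi\|_\diamond\le\varepsilon$ is possible.

A **code** with $K$ messages consists of $K$ encoding channels $\mathcal A_*\to\mathcal M_*$ and a decoding POVM in $\mathcal B\otimes\mathcal N$. We let $\mathsf C_\varepsilon(\Phi)$ be the largest $\log K$ for which average error at most $\varepsilon$ is possible.

**Lemma 6.1.** *For $\mathcal N$ finite-dimensional and $\bullet\in\{\mathrm{com},\mathrm{ref}\}$, we have $I^\bullet(\Phi)=\inf_\sigma D^\bullet(\Phi\|\Psi_\sigma)$, the infimum being over faithful states.*

*Proof.* The inequality $\le$ follows from (F4). For the converse, fix a faithful $\sigma_0$ and $t\in(0,1)$. The functions $\sigma\mapsto D(\Phi(\rho)\|\rho_{\mathcal R}\otimes\sigma)$ are convex and continuous on the set of states $\sigma\ge t\sigma_0$. Direct sums of references show that they form a convex family.

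By (F4), each is at most $I^\bullet(\Phi)-\log(1-t)$ at $\sigma=(1-t)\Phi(\rho)_{\mathcal N}+t\sigma_0$. Apply the minimax theorem and let $t\to0$. ∎

The next protocol is a version of port-based teleportation [22] and convex splitting [1].

**Lemma 6.2.** *Let $\mathcal N$ be finite-dimensional, and let $\Theta_A$ be a channel with $0\le A\le\lambda$. Then some simulation $\Theta$ with $K+1$ messages satisfies $\frac12\|\Theta-\Theta_A\|_\diamond\le\sqrt{\lambda/K}$.*

*Proof.* Share $\xi_\sigma^{\otimes K}$ between $\mathcal A=(\mathcal N')^{\otimes K}$ and $\mathcal B=\mathcal N^{\otimes K}$. Let $V$ be the isometry that appends this vector. Let $A_j$ be the copy of $A$ acting on $\mathcal M$ and the $j$-th factor, and put $S=\frac1K\sum_jA_j$.

Polar decomposition of the column $(K^{-1/2}A_j^{1/2})_j$ gives $W_j\in\mathcal M\otimes\mathcal A$ with
$$W_jS^{1/2}=K^{-1/2}A_j^{1/2},\qquad\sum_{j=1}^KW_j^*W_j=\operatorname{supp}S.$$
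With $W_0=1-\operatorname{supp}S$, the column $W=(W_j)_{j=0}^K$ is an isometry. The sender measures $E_j=W_j^*W_j$. The receiver outputs the $j$-th factor, or the first if $j=0$.

Write $\pi(y)=\operatorname{diag}(y^{(1)},y^{(1)},\dots,y^{(K)})$. Then
$$\Theta^*(y)=(WV)^*\pi(y)WV,\qquad\Theta_A^*(y)=(WS^{1/2}V)^*\pi(y)WS^{1/2}V.$$
Since $\Theta_A^*(1)=1$, we have $V^*A_jV=1$ and $V^*A_iA_jV=1$ for $i\ne j$. Also $V^*A_j^2V\le\lambda$. Hence
$$\|(1-S^{1/2})V\|^2\le\|(1-S)V\|^2\le\lambda/K.$$
The two Stinespring isometries are within $\sqrt{\lambda/K}$ of each other, which proves the claim. ∎

*Proof of Theorem 1.2.* Let $\sigma$ be faithful. Then $\Phi$ is dominated in CP order by a multiple of $\Psi_\sigma$, so all the Rényi divergences below are finite.

Apply Lemma 4.3 to $\Phi^{\otimes n}$ with error $\varepsilon/2$, as in (4.4). Then apply Lemma 6.2 with $K=\lceil4\lambda/\varepsilon^2\rceil$. This gives
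$$\mathsf S_\varepsilon(\Phi^{\otimes n})\le nD^{\rm com}(\Phi\|\Psi_\sigma)+O(\sqrt n).$$
By Lemma 6.1, the cost is at most $I^{\rm com}(\Phi)$.

Conversely, $E_j\le1$ in (6.1) implies $\Theta\le_{cp}K\Psi_{\sigma_n}$, where $\sigma_n=\frac1K\sum_j\Lambda_j(\psi_{\mathcal B})$. Theorem 4.1 ii) gives the matching lower bound, using only accuracy on product inputs.

For the capacity, every tensor input with a matrix reference arises from a finite-dimensional purification through a channel $\Lambda$ into $\mathcal M_*$. The coding theorem of [3] for $\Phi\circ\Lambda$ achieves every rate below the mutual information of that input. So every rate below $I^{\rm ref}(\Phi)$ is achievable.

A code with $K$ messages defines a tensor input with reference $\ell_\infty^K\otimes\mathcal B$. Correct decoding has probability at least $1-\varepsilon$ under $\Phi^{\otimes n}$, and probability $1/K$ under $\Psi_\sigma^{\otimes n}$. Data processing and Corollary 3.2 give
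$$\log K+\alpha'\log(1-\varepsilon)\le nD_\alpha^{\rm ref}(\Phi\|\Psi_\sigma).$$
Divide by $n$ and let $n\to\infty$. Then let $\alpha\downarrow1$ using (F2), and apply Lemma 6.1. ∎

*Proof of Theorem 1.3.* If $\mathcal M$ is injective, Theorems 1.1 and 5.1 i) give (2). Lemma 6.1 then gives $I^{\rm com}=I^{\rm ref}$ for finite-dimensional outputs, and Theorem 1.2 gives (3).

Suppose $\mathcal M$ is not injective. Theorem 5.1 ii) provides measurements $\Xi_j$ with finitely many outcomes, and uniform distributions $\mu_j$, such that
$$D_2^{\rm ref}(\Xi_j\|\Psi_{\mu_j})\le\eta,\qquad I^{\rm com}(\Xi_j)\ge4^j.$$
By Theorem 1.2, their capacities are at most $\eta$ and their costs are unbounded. So (3) fails.

Put $\Phi=\bigoplus_{j\ge1}2^{-j}\Xi_j$ and $\sigma=\bigoplus_{j\ge1}2^{-j}\mu_j$. For each input, both $D$ and $2^{D_2}$ are the weighted averages of their values on the summands. Hence $D_2^{\rm ref}(\Phi\|\Psi_\sigma)\le\eta$, while $D^{\rm com}(\Phi\|\Psi_\sigma)\ge2^j$ for every $j$. By (1.2) the uniform rate is infinite, so (2) fails. ∎

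*Proof of Theorem 1.4.* Part (1) follows from Proposition 5.4 and Theorem 1.2.

For part (2), Proposition 5.4 and Pinsker's inequality give $\|\Phi_k-\Psi_{\sigma_k}\|_\diamond\to0$. Choose increasing integers $n_j\ge8^j$ such that $r_n\le2^{-j-1}n$ for $n\ge n_j$. Then choose $k_j$ with $\|\Phi_{k_j}-\Psi_{\sigma_{k_j}}\|_\diamond\le1/(jn_j)$. Let
$$\Phi=\bigoplus_{j\ge1}2^{-j}\Phi_{k_j},\qquad\sigma=\bigoplus_{j\ge1}2^{-j}\sigma_{k_j}.$$
Then $\Phi\le_{cp}2\Psi_\sigma$, and the tracial input shows that $D^{\rm com}(\Phi\|\Psi_\sigma)=1$.

For $n_J\le n<n_{J+1}$, obtain $\Phi'$ from $\Phi$ by replacing each summand with $j>J$ by its replacer. Then
$$\|\Phi^{\otimes n}-\Phi'^{\otimes n}\|_\diamond\le\frac1{J+1},\qquad D^{\rm com}(\Phi'\|\Psi_\sigma)\le1-2^{-J},\qquad D_2^{\rm com}(\Phi'\|\Psi_\sigma)\le1.$$
Apply (1.3) to $\Phi'$ with error $\varepsilon/2$, so that $C$ depends only on $\varepsilon$. Since $\sqrt n\le8^{-J/2}n$, for all large $J$ we get
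$$D_{\max}^{\varepsilon,\diamond}(\Phi^{\otimes n}\|\Psi_\sigma^{\otimes n})\le n(1-2^{-J})+C\,8^{-J/2}n\le n-2^{-J-1}n\le n-r_n.\qquad∎$$

**Remark 6.3.** Viewing $\Phi_k$ as a channel with input $B(\ell_2\Gamma)$ does not change its capacity, because normal states extend. Its cost then falls to $H_b(1/k)$, by Theorem 1.3. The algebra $L(\Gamma)$ consists of the operators invariant under right translations. So $1-H_b(1/k)$ is the price per use of making the sender's measurement invariant on every copy of the input.
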